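# HOW MANY OUTLIERS CAN SPARSE ONE-BIT REGRESSION TOLERATE? MINIMAX RATES UNDER A PER-BLOCK OUTLIER BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tsakonas, Jaldén, Sidiropoulos and Ottersten showed that a sparse signal can remain identifiable from $N$ noisy linear or one-bit measurements when nearly half of them contain outliers. Their consistency theorem allows only $\kappa_o=o(N)$ outliers. We quantify this gap by repeating the measurements $T$ times. Each repetition has at most $\kappa_o$ outliers, which may change and may depend on the design, but not on the noise. For one-bit measurements of a bounded $\kappa_w$-sparse vector in $\mathbb R^p$, the minimax mean-square error is of order

$$\frac{\kappa_w\log(ep/\kappa_w)}{NT}+\min\left\{\frac{\kappa_o^2}{N^2},\ \frac{\kappa_o}{N}\,T^{-1/(2\kappa_o+1)}\right\},$$

uniformly in all five parameters. This holds for bounded, well-spread designs, when the first term is at most one and $\kappa_o/N$ is below a constant set by the design. If the first term vanishes, uniform consistency is therefore possible exactly when $\kappa_o=o(N+\log T)$. For every fixed identifiable design, we also find the exact global and local exponents in $T$, with and without quantization.

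***Index Terms***— Sparsity, outliers, one-bit measurements, identifiability, minimax lower bounds.

## 1. INTRODUCTION

A convenient way to model gross errors in regression is to give each measurement its own additive error and require most of these errors to be zero. Tsakonas *et al.* [1], [2] analyze this approach for linear and one-bit measurements. They give an identification condition that can accommodate almost $N/2$ outliers. They derive a Cramér–Rao lower bound (CRLB), which is finite only when the outlier budget is fully used. They also prove that one-bit maximum likelihood is consistent when the budget is $o(N)$.

Identifiability concerns the distribution of the whole measurement vector, which can be learned only by repetition. Outliers, however, need not repeat. We therefore consider $T$ *blocks* with a common known design $\mathbf D=[\mathbf d_1,\dots,\mathbf d_N]\in\mathbb R^{p\times N}$:

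$$\mathbf r_t=\mathbf D^{\mathrm T}\mathbf w+\mathbf e_t+\mathbf o_t\quad\textbf{(M1)},\qquad \mathbf y_t=\mathrm{sign}(\mathbf r_t)\quad\textbf{(M2)},\qquad t=1,\dots,T.$$

The noise vectors $\mathbf e_t$ are independent $\mathcal N(\mathbf 0,\mathbf I)$. The unknowns are deterministic. We call them *admissible* if

$$\mathbf w\in\mathcal W\triangleq\{\mathbf w:\|\mathbf w\|_0\le\kappa_w,\ \|\mathbf w\|_2\le R_w\},\qquad \|\mathbf o_t\|_0\le\kappa_o,\quad\|\mathbf o_t\|_\infty\le R_o\quad\forall t,$$

where $1\le\kappa_w\le p$ and $R_w,R_o>0$. The case $T=1$ is the model of [1], except that we bound $\mathbf w$ in Euclidean norm to keep constants free of the dimension. In the applications of [1], a block is one respondent from a homogeneous market segment, or one frame of a one-bit receiver.

Our goal is to determine the minimax mean-square error (MSE)

$$\mathcal R\triangleq\inf_{\hat{\mathbf w}}\ \sup_{\text{admissible}}\ \mathbb E\|\hat{\mathbf w}-\mathbf w\|_2^2 .$$

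Theorem 1 treats a fixed identifiable design in both models. At a point where $k$ outliers of the budget are unused, the local rate is $T^{-1/(2k+1)}$. Theorem 2 is the main result, and gives the uniform rate in the abstract for (M2) with bounded, well-spread designs. Two lines of earlier work are relevant.

*Rates under an overall budget:* Under Huber contamination of a fraction $\epsilon$ of the data, the MSE has a floor of order $\epsilon^2$ [3]. Upper and lower bounds for one-bit sensing with adversarial flips appear in [4], [5]. With unquantized Gaussian data the floor can be removed, for mean shifts [6], [7] and for regression with clean covariates [8], but at constant $\epsilon$ the rates are logarithmic. In the untrusted-batch model [9], whole batches are corrupted. These results do not describe the effect of a hard budget in every block.

*Sources of the techniques:* A product of more than $\kappa_o$ independent residuals has mean zero, because one factor is clean. Sun, Liu and Tchetgen Tchetgen [10] use this principle for invalid instruments, and obtain parametric rates under a rank condition. It also underlies parity extractors for bit-fixing sources [11]. Our rates are governed by points where such a rank condition fails. Lower bounds by moment matching, and exponents of the same form, are familiar from finite mixtures [12], [13].

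We write

$$\kappa=\kappa_o,\qquad m=2\kappa+1,\qquad s=\kappa_w\log(ep/\kappa_w).$$

The $j$th standard basis vector is $\mathbf 1_j$, and $\Phi$ is the standard normal distribution function.

## 2. IDENTIFICATION & LOWER BOUND FOR MODEL M1

We use the identification condition

$$\|\mathbf D^{\mathrm T}\mathbf v\|_0>2\kappa\quad\text{whenever }0<\|\mathbf v\|_0\le2\kappa_w. \tag{1}$$

It follows from the condition $\mathrm{Spark}[\mathbf D^{\mathrm T}\ \mathbf I]>2(\kappa_w+\kappa)$ of [1], since $(\mathbf v,-\mathbf D^{\mathrm T}\mathbf v)$ is a null vector of that matrix. It is also necessary. If $\mathbf v$ violates (1), a small multiple of this null vector is the difference of two admissible pairs $(\mathbf w,\mathbf o)$.

Our lower bounds use Le Cam's method [14] in the following form. Take $\mathbf w_\pm\in\mathcal W$ at distance $2\theta$. Under each hypothesis, draw admissible outlier vectors i.i.d. across blocks and independently of the noise. If $P_\pm$ are the resulting laws of one block, then

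$$T\chi^2(P_+\|P_-)\le 1/8\quad\Longrightarrow\quad\mathcal R\ge 3\theta^2/4. \tag{2}$$

Indeed, Pinsker's inequality bounds the total variation distance between the two samples by $1/4$, and the Bayes risk is at least $\theta^2$ times one minus this distance.

Let $\Sigma_k$ be the set of vectors with at most $k$ nonzero entries.

**Lemma 1.** *For every $\mathbf v\in\mathbb R^N$ and $k\ge0$, there are finitely supported probability measures $\nu_\pm$ on $A_\pm=\pm\mathbf v+\Sigma_k$ whose moments agree up to total degree $2k$.*

*Proof.* Otherwise the two convex sets of moment vectors are disjoint, and can be properly separated [15, Thm. 11.3]. This gives a polynomial $f$ of degree at most $2k$, with $f\ge0$ on $A_+$ and $f\le0$ on $A_-$, that is not identically zero on $A_+\cup A_-$. We show by induction on $k$, for all $N$, that no such $f$ exists. The cases $k=0$ and $N=0$ are immediate.

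Fix a coordinate $i$. Write $f=\sum_jx_i^jf_j(\mathbf x_{-i})$ and $A'_\pm=\pm\mathbf v_{-i}+\Sigma_{k-1}$. If $\mathbf x_{-i}\in A'_\pm$, then $\mathbf x\in A_\pm$ for every value of $x_i$.

Suppose that some $f_j$ with $j\ge1$ is not identically zero on $A'_+\cup A'_-$, and take the largest such $j$. Letting $x_i\to+\infty$ shows that $\pm f_j\ge0$ on $A'_\pm$. If $j$ is odd, letting $x_i\to-\infty$ gives the reverse inequalities, a contradiction. If $j$ is even, then $\deg f_j\le2k-2$, which contradicts the induction hypothesis. So $f$ does not depend on $x_i$ when $\mathbf x_{-i}\in A'_+\cup A'_-$.

Resetting the perturbed coordinates one at a time now shows that $f=f(\pm\mathbf v)$ on $A_\pm$. Hence all partial derivatives of orders $1,\dots,k$ vanish at $\pm\mathbf v$. The derivative of $x\mapsto f(x\mathbf v)$ thus has $2k$ zeros, counted with multiplicity, and degree less than $2k$. It is therefore zero, and $0\le f(\mathbf v)=f(-\mathbf v)\le0$. So $f$ vanishes on $A_+\cup A_-$. □

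**Theorem 1.** *Fix a design satisfying (1). In both (M1) and (M2), the following hold as $T\to\infty$, with constants that may depend on everything except $T$.*

*(a) $\mathcal R\asymp T^{-1/(2\kappa+1)}$.*

*(b) Let $(\mathbf w_0,\mathbf o_0)$ be admissible, with $\|\mathbf w_0\|_2<R_w$ and $\|\mathbf o_0\|_\infty<R_o$, and put $k=\kappa-\|\mathbf o_0\|_0$. For every sufficiently small $\eta>0$, the minimax MSE over admissible parameters with $\|\mathbf w-\mathbf w_0\|_2\le\eta$ and $\max_t\|\mathbf o_t-\mathbf o_0\|_\infty\le\eta$ is of order $T^{-1/(2k+1)}$.*

*Proof.* The upper bounds are proved in Section 4. For the lower bounds it suffices to prove (b) in (M1). Part (a) then follows by taking $\mathbf o_0=\mathbf 0$, and (M2) observes a function of the data of (M1).

Let $I$ be the support of $\mathbf o_0$. Choose $j$ in the support of $\mathbf w_0$, or arbitrarily if $\mathbf w_0=\mathbf 0$, and put $\mathbf w_\pm=\mathbf w_0\pm\theta\mathbf 1_j$. Apply Lemma 1 to $\mathbf v=(d_{ij})_{i\notin I}$, where $d_{ij}$ is the $j$th entry of $\mathbf d_i$.

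Under $\mathbf w_\pm$, draw $\mathbf a_t\sim\nu_\pm$. Set $\mathbf o_t=\theta(\mathbf a_t\mp\mathbf v)$ outside $I$, and $o_{t,i}=o_{0,i}\mp\theta d_{ij}$ for $i\in I$. For small $\theta$ these parameters are admissible and lie in the given neighborhood. Extending $\mathbf a_t$ by zeros, we have

$$\mathbf r_t-\mathbf D^{\mathrm T}\mathbf w_0-\mathbf o_0=\theta\mathbf a_t+\mathbf e_t .$$

The density of this vector relative to $\mathcal N(\mathbf 0,\mathbf I)$ is

$$\ell_\pm(\mathbf x)=\int\exp\big(\theta\mathbf a^{\mathrm T}\mathbf x-\theta^2\|\mathbf a\|_2^2/2\big)\,d\nu_\pm(\mathbf a).$$

The $l$th derivative of the integrand at $\theta=0$ is a polynomial of degree at most $l$ in $\mathbf a$. For $\theta\le1$, Taylor's theorem therefore gives $|\ell_+-\ell_-|\le C\theta^{2k+1}e^{C\|\mathbf x\|_2}$. Also $\ell_-\ge e^{-C(1+\|\mathbf x\|_2)}$. Hence $\chi^2(P_+\|P_-)\le C'\theta^{4k+2}$, and (2) applies with $\theta=cT^{-1/(4k+2)}$. □

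The parametric rate $1/T$ occurs exactly when $\|\mathbf o_0\|_0=\kappa_o$, the case in which [1] obtains a CRLB. In the other cases [1] rules out unbiased estimators of finite variance. Theorem 1 shows that, when outliers may vary between blocks, every estimator pays for the unused budget.

## 3. A UNIFORM BOUND FOR MODEL M2

The constants in Theorem 1 hide how many blocks are needed before its rate takes effect. We now let all the parameters vary. Let $\boldsymbol\mu(\mathbf w)$ be the mean of an outlier-free block in (M2), so that $\mu_i(\mathbf w)=2\Phi(\mathbf d_i^{\mathrm T}\mathbf w)-1$. Fix $L>0$ and $\beta,\gamma\in(0,1]$. We call the design *bounded and well spread* if:

**(A1)** Its entries have modulus at most $L$, and $\|\mathbf D^{\mathrm T}\mathbf v\|_2^2\le L^2N\|\mathbf v\|_2^2$ for all $\mathbf v\in\Sigma_{2\kappa_w}$.

**(A2)** For all $\mathbf w,\mathbf w'\in\mathcal W$, at least $\beta N$ indices satisfy $|\mu_i(\mathbf w)-\mu_i(\mathbf w')|\ge\gamma\|\mathbf w-\mathbf w'\|_2$.

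Since $2\Phi-1$ is 1-Lipschitz, these conditions imply

$$\beta\gamma N\|\mathbf w-\mathbf w'\|_2\le\|\boldsymbol\mu(\mathbf w)-\boldsymbol\mu(\mathbf w')\|_1\le LN\|\mathbf w-\mathbf w'\|_2. \tag{3}$$

For example, take independent entries uniform on $[-1,1]$ and any fixed $\beta<1$. For suitable $L$ and $\gamma$, both conditions hold with high probability once $N\ge Cs$. Condition (A1) is the usual restricted isometry bound. For (A2), apply uniform convergence to the sets $\{\mathbf d:|\mathbf d^{\mathrm T}\mathbf v|\ge c,\ |\mathbf d^{\mathrm T}\mathbf w|\le C,\ |\mathbf d^{\mathrm T}\mathbf w'|\le C\}$ with unit $\mathbf v\in\Sigma_{2\kappa_w}$. They have VC dimension $O(s)$, and probability at least $(1+\beta)/2$ for suitable constants.

The lower bound rests on a statement about biased coins. A law on $\{\pm1\}^N$ is a *$\kappa$-fixing of $\boldsymbol\alpha$* if $\kappa$ coordinates are constant and the others are independent with means $\alpha_i$.

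**Lemma 2.** *Let $1\le\kappa\le N$ and $\|\boldsymbol\alpha\|_\infty\le\kappa/(32N)$. There are mixtures $Q_\pm$ of $\kappa$-fixings of $\pm\boldsymbol\alpha$ such that*

$$\chi^2(Q_+\|Q_-)\le\big(50\|\boldsymbol\alpha\|_2^2/m\big)^m .$$

*Proof.* Densities and expectations refer to uniform $\mathbf b\in\{\pm1\}^N$. Let $S_j$ be the $j$th elementary symmetric polynomial, and put $f_x(\mathbf b)=\prod_i(1+x\alpha_ib_i)$.

*Step 1: construction.* Let $K(x)=(x^2-1)^\kappa/(2\kappa)!$ and $c_j=2^j\binom\kappa j/\binom{2\kappa}j$. Expanding $K$ at $1$ shows that $K^{(2\kappa-j)}(1)$ equals $c_j/j!$ for $j\le\kappa$, and vanishes for $\kappa<j\le2\kappa$. Since $K$ is even, $m$ integrations by parts give the classical Hermite–Obreshkov formula

$$\int_{-1}^1K(x)\,\partial_x^mf_x\,dx=q_+-q_-,\qquad q_\pm\triangleq\sum_{j=0}^\kappa(\mp1)^j\frac{c_j}{j!}\,\partial_x^jf_x\Big|_{x=\pm1}. \tag{4}$$

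Note that $q_-(\mathbf b)=q_+(-\mathbf b)$.

Put $z_i=\alpha_ib_i/(1+\alpha_ib_i)$, so that $\partial_x^jf_x|_{x=1}=j!\,f_1S_j(\mathbf z)$. The average of $S_j(\mathbf z_U)$ over sets $U$ of size $\kappa$ is $S_j(\mathbf z)\binom\kappa j/\binom Nj$. Therefore

$$q_+=\binom N\kappa^{-1}\sum_{|U|=\kappa}f_1\,\widetilde F(2\mathbf z_U),\qquad \widetilde F(\mathbf x)\triangleq\sum_{j=0}^\kappa(-1)^j\frac{\binom Nj}{\binom{2\kappa}j}S_j(\mathbf x). \tag{5}$$

*Step 2: a zero-free disc.* Let $F(x)=\widetilde F(x,\dots,x)$. This is a Padé polynomial; see [16] for zero-free regions in the exponential case. Its coefficients $a_j$ obey

$$(j+1)(j-2\kappa)a_{j+1}=(j-\kappa)(j-N)a_j.$$

This recurrence is the case $j=0$ of the identity

$$(\kappa-j)(N-j)F^{(j)}=x(1-x)F^{(j+2)}-\big[2\kappa-j-(N+\kappa-1-2j)x\big]F^{(j+1)}, \tag{6}$$

and the other cases follow by differentiation.

Fix a complex $x$ with $|x|\le\kappa/(12N)$. We claim that $F^{(j)}(x)\ne0$ and $|F^{(j+1)}(x)|\le2N|F^{(j)}(x)|$ for $j=\kappa,\dots,0$. This holds for $j=\kappa$, because $F$ has degree exactly $\kappa$. If it holds for $j+1$, then (6) gives

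$$\kappa N|F^{(j)}|\ge\big(\kappa-2N|x|-2N|x|(1+|x|)\big)|F^{(j+1)}|\ge\frac\kappa2|F^{(j+1)}|,$$

which proves it for $j$. Integrating $F'/F$ from $0$, where $F=1$, yields $|F|\ge e^{-\kappa/6}$ on the disc.

*Step 3: positivity.* The Grace–Walsh–Szegő theorem [17, Sec. 3.4] states that any value taken by a symmetric multiaffine polynomial with all arguments in a closed disc is also taken with all arguments equal to a single point of that disc. Thus $|\widetilde F|\ge e^{-\kappa/6}$ on the real cube $\|\mathbf x\|_\infty\le\kappa/(12N)$. Since $\widetilde F(\mathbf 0)=1$, continuity gives $\widetilde F\ge e^{-\kappa/6}$ there.

We have $|2z_i|\le2\kappa/(31N)\le\kappa/(12N)$ and $f_1\ge e^{-\kappa/16}$. So every term in (5) is positive, and $q_\pm\ge e^{-\kappa/4}$.

The term indexed by $U$ is $\prod_{i\notin U}(1+\alpha_ib_i)$ times a positive function of $\mathbf b_U$. It has mean one, because $\mathbb E[f_1\prod_{i\in V}z_i]=0$ for every nonempty $V$. It is therefore the density of a mixture of $\kappa$-fixings of $\boldsymbol\alpha$. Let $Q_\pm$ have densities $q_\pm$.

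*Step 4: distance.* By (4), $q_+-q_-=\sum_{j\ge m}\tau_jS_j(\alpha_1b_1,\dots,\alpha_Nb_N)$, where

$$|\tau_j|\le\frac{2\,j!}{(2\kappa)!\,(j-m)!}=2j\binom{j-1}{2\kappa}\le4^j.$$

Put $u=16\|\boldsymbol\alpha\|_2^2\le\kappa/64$. Distinct multilinear monomials in $\mathbf b$ are orthonormal, and $S_j(\alpha_1^2,\dots,\alpha_N^2)\le\|\boldsymbol\alpha\|_2^{2j}/j!$. Hence

$$\chi^2(Q_+\|Q_-)\le e^{\kappa/4}\sum_{j\ge m}\frac{u^j}{j!}\le e^{17\kappa/64}\Big(\frac{eu}m\Big)^m\le\Big(\frac{50\|\boldsymbol\alpha\|_2^2}m\Big)^m.\qquad\square$$

**Theorem 2.** *Consider (M2) under (A1) and (A2). Suppose that $\kappa_o\ge1$, $2\kappa_o+1\le\beta N$ and $s\le NT$. Then*

$$\mathcal R\asymp\frac{s}{NT}+\min\left\{\frac{\kappa_o^2}{N^2},\ \frac{\kappa_o}N\,T^{-1/(2\kappa_o+1)}\right\}, \tag{7}$$

*with constants depending only on $\beta,\gamma,L,R_w,R_o$.*

*Proof.* The upper bound is proved in Section 4.

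The first term of the lower bound is the usual sparse regression bound, cf. [18]. There are at least $\max\{2,e^{cs}\}$ vectors in $\Sigma_{\kappa_w}$ of norm $\theta$ with pairwise distances at least $\theta/2$. Without outliers, the Kullback–Leibler divergence of each from $\mathbf w=\mathbf 0$ is at most $L^2NT\theta^2/2$, even before quantization. Fano's method [14, Thm. 2.5] applies with $\theta^2=c's/(NT)$.

For the second term, take $\mathbf w_\pm=\pm\theta\mathbf 1_1$, where

$$\theta=c\min\big\{\kappa/N,\ \sqrt{\kappa/N}\;T^{-1/(2m)}\big\}.$$

Let $\varrho=2\Phi(R_o/2)-1$ and $\boldsymbol\alpha=\boldsymbol\mu(\mathbf w_+)/\varrho$, so that $\|\boldsymbol\alpha\|_\infty\le L\theta/\varrho$. Choose $c=\min\{R_w,\ R_o/(2L),\ \varrho/(32L)\}$. Then Lemma 2 applies.

Draw $\mathbf b\sim Q_\pm$, and given $\mathbf b$ draw independent signs $y_i$ with means $\varrho b_i$. Call the resulting law $P_\pm$. Within each component of $Q_\pm$ the $y_i$ are independent. A free coordinate has mean $\pm\varrho\alpha_i=\mu_i(\mathbf w_\pm)$, as a clean measurement does. A fixed coordinate has mean $\varrho b_i$. This is produced by the outlier $o_i=b_iR_o/2-\mathbf d_i^{\mathrm T}\mathbf w_\pm$, whose modulus is at most $R_o$.

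So $P_\pm$ is the law of one block with random admissible outliers. By data processing,

$$T\chi^2(P_+\|P_-)\le T\Big(\frac{50NL^2\theta^2}{\varrho^2m}\Big)^m\le\Big(\frac{50}{1024}\Big)^m\le\frac18,$$

and (2) completes the lower bound. □

The second term of (7) vanishes exactly when $\min\{\kappa/N,T^{-1/m}\}\to0$. This gives the following criterion.

**Corollary 1.** *Take a sequence of problems satisfying the hypotheses of Theorem 2, with fixed constants and $s/(NT)\to0$. Then $\mathcal R\to0$ if and only if*

$$\kappa_o=o(N+\log T).$$

At $T=1$, the sublinear condition of [1] is thus necessary for every estimator, given these designs and outliers that may depend on them. A fixed positive fraction of outliers is tolerable exactly when the blocks have length $o(\log T)$.

The outlier term in (7) does not decrease until $T=(N/\kappa_o)^{2\kappa_o+1}$. Its eventual decay requires the budget to hold in each block. If only the total is limited to $\kappa_oT$, we may apply Theorem 2 to one block of length $NT$, and the MSE stays above $c\kappa_o^2/N^2$ for all $T$.

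## 4. ESTIMATORS ATTAINING THE BOUNDS

Propositions 1 and 2 concern (M2) under (A1) and (A2), and $\mathbf w_0$ denotes the true signal. The first uses a standard clipped correlation, in the spirit of [4].

**Proposition 1.** *For every $\kappa\ge0$, $\ \mathcal R\le C\big(s/(NT)+\kappa^2/N^2\big)$.*

*Proof.* Let $\psi$ clip its argument to $[-1,1]$, and let $\bar{\mathbf y}$ be the average of the blocks. Let $\hat{\mathbf w}$ minimize over $\mathcal W$ the function

$$H(\mathbf w)=\sup_{\mathbf v}\Big|\sum_i\psi(\mathbf d_i^{\mathrm T}\mathbf v)\big(\bar y_i-\mu_i(\mathbf w)\big)\Big|,$$

where $\mathbf v$ ranges over unit vectors in $\Sigma_{2\kappa_w}$.

Take $\mathbf v$ in the direction of $\hat{\mathbf w}-\mathbf w_0$. All the products $\psi(\mathbf d_i^{\mathrm T}\mathbf v)(\mu_i(\hat{\mathbf w})-\mu_i(\mathbf w_0))$ are nonnegative, and $|\mathbf d_i^{\mathrm T}\mathbf v|\ge\gamma$ at the indices given by (A2). Hence $\beta\gamma^2N\|\hat{\mathbf w}-\mathbf w_0\|_2\le2H(\mathbf w_0)$.

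The outliers contribute at most $\|\mathbb E\bar{\mathbf y}-\boldsymbol\mu(\mathbf w_0)\|_1\le2\kappa$ to $H(\mathbf w_0)$. By symmetrization and contraction [19, Lemma 6.3, Thm. 4.12], the centered part has second moment at most

$$CT^{-2}\,\mathbb E\sup_{\mathbf v}\Big|\sum_{t,i}\varepsilon_{ti}\mathbf d_i^{\mathrm T}\mathbf v\Big|^2,$$

with independent uniform signs $\varepsilon_{ti}$. A $1/2$-net on each support reduces the supremum to $e^{Cs}$ sub-Gaussian variables with variance proxy $L^2NT$. Thus $\mathbb EH(\mathbf w_0)^2\le C(\kappa^2+Ns/T)$. □

**Proposition 2.** *If $\kappa\ge1$, $m\le\beta N$ and $T\ge(N/\kappa)^m$, then $\mathcal R\le C(\kappa/N)T^{-1/m}$.*

Products of up to $m$ residuals can separate any two candidates, but a union bound over candidates would introduce the dimension. We avoid this in two stages. Products of up to $m-1$ residuals first reduce the candidates to two small clusters. A single comparison on fresh data then chooses between them.

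Split the blocks into two samples of size $T_0=\lfloor T/2\rfloor$, and note that $T_0\ge T/3\ge(N/m)^m$. Put

$$n=\lfloor\beta N/m\rfloor,\qquad h=T_0^{-1/(2m)},\qquad\delta_*=h/\sqrt n .$$

Then

$$\beta N/(2m)\le n\le N/m\le h^{-2}, \tag{8}$$

and it suffices to prove $\mathcal R\le C\delta_*^2$.

A *$j$-family* $\boldsymbol\lambda$ consists of $j$ vectors $\boldsymbol\lambda_g\in\{0,\pm1\}^N$ with disjoint supports, each of size at most $2n$. Write $\langle\cdot\rangle$ for the average over the blocks of one sample, and define

$$M(\boldsymbol\lambda,\mathbf w)=\Big\langle\prod_{g=1}^j\frac{\boldsymbol\lambda_g^{\mathrm T}(\mathbf y_t-\boldsymbol\mu(\mathbf w))}n\Big\rangle .$$

**Lemma 3.** *If $\kappa<j\le m$, each product averaged in $M(\boldsymbol\lambda,\mathbf w_0)$ has mean zero, modulus at most $4^m$, and variance at most $5^mn^{-j}$.*

*Proof.* The factors are independent and bounded by $4$. At least one support contains no outlier, so its factor has mean zero. If the $g$th support contains $k_g\le2n$ outliers, its factor has second moment at most

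$$(2n+4k_g^2)/n^2\le2(1+4k_g)/n\le2\cdot5^{k_g}/n.$$

Finally, $\sum_gk_g\le\kappa$ and $2^m5^\kappa\le5^m$. □

**Lemma 4.** *Let $x_{t,g}$, $1\le g\le j$, be real numbers. Suppose that $|\langle\prod_{g\in V}x_{t,g}\rangle|\le a$ and $|\langle\prod_{g\in V}(1-x_{t,g})\rangle|\le a$ whenever $|V|>\kappa$.*

*(a) If $j=2\kappa$, then $\big|\sum_g(\langle x_{t,g}\rangle-\tfrac12)\big|\le4^ma$.*

*(b) If $j=2\kappa+1$, then $1\le4^ma$.*

*Proof.* Put $\pi_U=\langle\prod_{g\in U}x_{t,g}\prod_{g\notin U}(1-x_{t,g})\rangle$. Then

$$\sum_U\pi_U=1,\qquad\sum_U|U|\pi_U=\sum_g\langle x_{t,g}\rangle.$$

If $|U|>\kappa$, expanding the factors outside $U$ gives $|\pi_U|\le2^\kappa a$. By symmetry the same bound holds if $j-|U|>\kappa$. In case (b) this covers every $U$, and the first identity gives the claim. In case (a) it covers every $U$ with $|U|\ne\kappa$, so $|\sum_U(|U|-\kappa)\pi_U|\le\kappa8^\kappa a\le4^ma$. □

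**First stage.** Using the first sample, let $\mathcal F$ be the compact set of all $\mathbf w\in\mathcal W$ such that

$$|M(\boldsymbol\lambda,\mathbf w)|\le16^mh^{2\kappa}n^{-j/2}\quad\text{for every $j$-family with }\kappa<j\le2\kappa. \tag{9}$$

There are at most $m(2m)^N$ such families. Put $\Lambda=\log\big((2m)^{N+1}T_0\big)$. By (8) and the bound $\log T_0\le mh^{-2}$, we have $\Lambda\le2m^2h^{-2}$. Hence $\Lambda/T_0\le2m^2h^{4\kappa}$.

By Lemma 3 and Bernstein's inequality, with probability at least $1-1/T_0$ all these families satisfy

$$|M(\boldsymbol\lambda,\mathbf w_0)|\le\sqrt{\frac{2\cdot5^m\Lambda}{n^jT_0}}+\frac{4^m\Lambda}{T_0}\le\big(2m5^{m/2}+2m^24^m\big)h^{2\kappa}n^{-j/2}.$$

The last step uses $h^{2\kappa}\le n^{-\kappa}\le n^{-j/2}$. The bracket is at most $16^m$, so

$$\Pr[\mathbf w_0\notin\mathcal F]\le1/T_0\le h^4\le\delta_*^2. \tag{10}$$

The next lemma says that two distant points of $\mathcal F$ have means that are nearly reflections of each other in the first-sample average $\bar{\mathbf y}$.

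**Lemma 5.** *There is $C_0=C_0(\beta,\gamma,L)$ such that, if $\mathbf w,\mathbf w'\in\mathcal F$ and $\delta=\|\mathbf w-\mathbf w'\|_2\ge C_0\delta_*$, then*

$$\|2\bar{\mathbf y}-\boldsymbol\mu(\mathbf w)-\boldsymbol\mu(\mathbf w')\|_1\le C_0n\delta_* .$$

*Proof.* Take $C_0\ge1/\gamma$, and put

$$\boldsymbol\Delta=\boldsymbol\mu(\mathbf w')-\boldsymbol\mu(\mathbf w),\qquad\mathbf u=\bar{\mathbf y}-\tfrac12\big(\boldsymbol\mu(\mathbf w)+\boldsymbol\mu(\mathbf w')\big).$$

Call a vector $\boldsymbol\xi$ *aligned* if $\boldsymbol\xi^{\mathrm T}\boldsymbol\Delta\ge n\gamma\delta$, and for such a vector let $\rho(\boldsymbol\xi)=\boldsymbol\xi^{\mathrm T}\mathbf u/\boldsymbol\xi^{\mathrm T}\boldsymbol\Delta$.

Given a $2\kappa$-family of aligned vectors, set $x_{t,g}=\boldsymbol\lambda_g^{\mathrm T}(\mathbf y_t-\boldsymbol\mu(\mathbf w))/\boldsymbol\lambda_g^{\mathrm T}\boldsymbol\Delta$. Then $1-x_{t,g}=-\boldsymbol\lambda_g^{\mathrm T}(\mathbf y_t-\boldsymbol\mu(\mathbf w'))/\boldsymbol\lambda_g^{\mathrm T}\boldsymbol\Delta$. By (9) and $h\le1$, Lemma 4(a) applies with $a=16^m(\delta_*/(\gamma\delta))^{\kappa+1}$. It gives

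$$\Big|\sum_{g=1}^{2\kappa}\rho(\boldsymbol\lambda_g)\Big|\le\zeta\triangleq64^m\Big(\frac{\delta_*}{\gamma\delta}\Big)^{\kappa+1}. \tag{11}$$

By (A2), there are disjoint sets $G_1,\dots,G_m$ of size $n$ on which $|\Delta_i|\ge\gamma\delta$. Now let $\boldsymbol\lambda_g$ be the sign pattern of $\boldsymbol\Delta$ on $G_g$. Then (11) holds for any $m-1$ of these vectors. Summing the $m$ inequalities gives $|\sum_{g=1}^m\rho(\boldsymbol\lambda_g)|\le2\zeta$. Hence $|\rho(\boldsymbol\lambda_g)|\le3\zeta$ for every $g$.

Complete the $G_g$ to a partition of $\{1,\dots,N\}$ into $\lceil N/n\rceil\le4m/\beta$ sets of size at most $n$. Any part $J$ is disjoint from some $2\kappa$ of the sets $G_g$. Fix these, and one index $g$ among them. Let $\boldsymbol\xi$ be plus or minus the sign pattern of $\mathbf u$ on $J$, chosen so that $\boldsymbol\xi^{\mathrm T}\boldsymbol\Delta\ge0$.

The vector $\boldsymbol\lambda_g+\boldsymbol\xi$ is aligned and can replace $\boldsymbol\lambda_g$ in this family. Comparing the two instances of (11) gives $|\rho(\boldsymbol\lambda_g+\boldsymbol\xi)|\le5\zeta$. Therefore

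$$\|\mathbf u_J\|_1\le|(\boldsymbol\lambda_g+\boldsymbol\xi)^{\mathrm T}\mathbf u|+|\boldsymbol\lambda_g^{\mathrm T}\mathbf u|\le8\zeta\|\boldsymbol\Delta\|_1 .$$

Sum over $J$, and use (3) and (8). For $C_0$ large enough, independently of $\kappa$,

$$2\|\mathbf u\|_1\le128L\beta^{-2}m^2\zeta\,n\delta\le n\delta\,(C_0\delta_*/\delta)^{\kappa+1}\le C_0n\delta_* .\qquad\square$$

**Second stage.** If $\mathcal F$ is empty, output zero. Otherwise choose $\mathbf w_1,\mathbf w_2\in\mathcal F$ attaining its diameter $\delta_1$. For this pair, form the sign patterns $\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_m$ as in the last proof. With $M$ now computed from the second sample, let $\hat{\mathbf w}$ minimize over $\mathcal F$ the function

$$\Gamma(\mathbf w)=\sum_{V\subseteq\{1,\dots,m\},\ |V|>\kappa}n^{|V|}M\big((\boldsymbol\lambda_g)_{g\in V},\mathbf w\big)^2 .$$

*Proof of Proposition 2.* By (10), the event $\mathbf w_0\notin\mathcal F$ contributes at most $4R_w^2\delta_*^2$ to the MSE. Condition on a first sample with $\mathbf w_0\in\mathcal F$. The error is then at most $\delta_1$, so we may assume that $\delta_1\ge8C_0\delta_*/\gamma$.

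Every $\mathbf w\in\mathcal F$ is at distance at least $\delta_1/2$ from one of $\mathbf w_1,\mathbf w_2$. Apply Lemma 5 to that pair and to $(\mathbf w_1,\mathbf w_2)$, and subtract. This gives

$$\|\boldsymbol\mu(\mathbf w)-\boldsymbol\mu(\mathbf w_l)\|_1\le2C_0n\delta_*\quad\text{for }l=1\text{ or }l=2.$$

If the same $l$ serves for $\hat{\mathbf w}$ and $\mathbf w_0$, then (3) gives $\|\hat{\mathbf w}-\mathbf w_0\|_2\le4C_0\delta_*/\gamma$.

Otherwise the numbers $B_g=\boldsymbol\lambda_g^{\mathrm T}(\boldsymbol\mu(\hat{\mathbf w})-\boldsymbol\mu(\mathbf w_0))$ satisfy

$$|B_g|\ge n\gamma\delta_1-4C_0n\delta_*\ge n\gamma\delta_1/2 .$$

Apply Lemma 4(b) to $x_{t,g}=\boldsymbol\lambda_g^{\mathrm T}(\mathbf y_t-\boldsymbol\mu(\mathbf w_0))/B_g$. Since $\Gamma(\hat{\mathbf w})\le\Gamma(\mathbf w_0)$, we obtain

$$1\le4^m\,\Gamma(\mathbf w_0)^{1/2}\max_{\kappa<j\le m}\big(\gamma\delta_1\sqrt n/2\big)^{-j}.$$

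With $X=16^m\Gamma(\mathbf w_0)$, it follows that in this case

$$\|\hat{\mathbf w}-\mathbf w_0\|_2^2\le\delta_1^2\le\frac4{\gamma^2n}\big(X^{1/m}+X^{1/(\kappa+1)}\big).$$

The sign patterns are independent of the second sample, so Lemma 3 gives $\mathbb EX\le160^m/T_0$. By Jensen's inequality, each of the two powers of $X$ has expectation at most $160^2h^2$. The MSE is therefore at most $C\delta_*^2$. □

*Upper bound in Theorem 2.* Use Proposition 1 if $T<(N/\kappa)^m$, and Proposition 2 otherwise. □

*Upper bounds in Theorem 1.* In (M1), first take signs. For (b), take $\eta$ smaller than every nonzero $|o_{0,i}|$, and discard the measurements in the support of $\mathbf o_0$. Each block retains $N'$ measurements and at most $k$ outliers.

By (1), every unit $\mathbf v\in\Sigma_{2\kappa_w}$ has $\mathbf d_i^{\mathrm T}\mathbf v\ne0$ for at least $2k+1$ retained indices. By compactness, the $(2k+1)$th largest retained $|\mathbf d_i^{\mathrm T}\mathbf v|$ is bounded away from zero. Since $\Phi'$ is bounded below on bounded sets, the reduced design satisfies (A1) and (A2) with $\beta=(2k+1)/N'$ and some $L,\gamma$. Apply Proposition 1 if $k=0$, and Proposition 2 if $k\ge1$. For (a), argue in the same way with $k=\kappa$, discarding nothing. □

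## 5. AN EXAMPLE & SCOPE OF THE RESULTS

Take $N=3$, one outlier, and $\alpha_i=\alpha$ in Lemma 2. Formula (4) becomes

$$q_\pm(\mathbf b)=1-\alpha^2(b_1b_2+b_1b_3+b_2b_3)\mp2\alpha^3b_1b_2b_3 .$$

One moving outlier removes the sign of $\alpha$ from every mean and every pairwise correlation. It cannot also remove it from the triple correlation. Finding the sign thus takes on the order of $\alpha^{-6}$ blocks, which corresponds to an MSE of order $T^{-1/3}$.

The upper bounds do not use the bound $R_o$. They do require a known budget and outliers that do not depend on the noise, and we make no claim of computational efficiency. The lower bounds use outliers chosen with knowledge of the design. For (M1) we have determined the exponents in $T$, but not the joint dependence on $N$ and $\kappa_o$.
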